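# Beyond dispersion: Halton and digital sequences are nearly optimal for classification with curved boundaries in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the classification error of the classical low discrepancy sequences, used without randomisation. In dimension $s$, the known bounds for sets with smooth boundary have the order $n^{-1/s}$ of the dispersion. We prove the bound $n^{-(1-\eta)\alpha/s}$, for any integer $\alpha\ge3$ and any $\eta\in(0,1)$, when the boundary is $C^\alpha$ and has everywhere at least $A(\alpha,\eta)\log b$ non-zero principal curvatures. Here $b$ is the largest base of the sequence. This condition requires a large dimension, and for the Halton, Sobol' and Faure sequences it is generic when $s$ is large enough. The bound holds for integration over the set, and for learning the set when the boundaries stay away from the faces of the cube. No sample can exceed the exponent $\alpha/(s+\alpha-1)$, and a regular grid cannot exceed $2/s$, even for balls.

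**Keywords:** classification, dispersion, discrepancy, Halton sequence, digital nets, Gowers norms.

---

## 1. Introduction

An oracle tells whether a point of the cube $I^s=[0,1]^s$ belongs to an unknown set $\Omega$. We must choose $n$ points in advance and recover $\Omega$ from their labels.

For regression, the Koksma–Hlawka inequality recommends low discrepancy sequences [2]. Gandar, Loosli and Deffuant [1] observed that this argument fails in classification, because an indicator function generally has infinite variation. They reported that these sequences did no better than a grid in numerical tests, and proposed to minimise the dispersion $\delta$ instead. For sets satisfying a rolling ball condition, they proved an error bound $O(\delta)$, which is at best $O(n^{-1/s})$.

This leaves a basic question. Does a deterministic sequence such as Halton's or Sobol's carry more information about a smooth boundary than its dispersion accounts for?

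We show that in high dimension, for curved boundaries, it carries almost as much as any sample can. For boundaries of class $C^\alpha$ the error is $O(\delta^{(1-\eta)\alpha})$, whereas the worst error of a grid is at least of order $\delta^2$. The result covers Halton sequences and all digital nets of bounded quality parameter in a prime base. It needs enough non-zero principal curvatures, and the dimension must be very large in terms of $\alpha$ and $\eta$.

Section 2 gives the definitions, the earlier results and the lower bounds. Section 3 states and proves the main theorem. Section 4 applies it to the usual sequences and to generic boundaries. Section 5 discusses its scope.

## 2. Low dispersion and low discrepancy do not guarantee the best classification error

We write $\lambda$ for Lebesgue measure and $e(u)=\exp(2\pi iu)$. The generalisation error of an approximation $\tilde\Omega$ is $\lambda(\Omega\triangle\tilde\Omega)$. The dispersion of a sample is the largest distance from a point of $I^s$ to the sample.

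**The sets to be learned:**

Let $\alpha\ge3$ be an integer and let $R\ge1$. The class $\mathcal C(\alpha,R)$ consists of the sets $\Omega=\{x\in I^s:g(x)\le0\}$ such that:

- $g\in C^\alpha([-1,2]^s)$, and its partial derivatives of order at most $\alpha$ are bounded by $R$;
- $|\nabla g|\ge1/R$ on the boundary $\Gamma=\{x\in I^s:g(x)=0\}$.

We call $\Omega$ *interior* if $\Gamma\subset[1/R,1-1/R]^s$. We call it *$\kappa$-curved* if, at each point of $\Gamma$, at least $\kappa$ of the $s-1$ principal curvatures have absolute value at least $1/R$. Convexity is not assumed.

By Taylor's formula, a ball of radius depending only on $s$ and $R$ rolls on each side of $\Gamma$. This is the regularity used in [1].

**The samples:**

We call *digit sample* a family of $n\ge2$ points of one of the following two kinds (see [3]).

- **(H)** Consecutive terms of a Halton sequence in pairwise coprime bases $b_1,\dots,b_s\ge2$. The point of index $\sum_{l\ge1}\varepsilon_lb_j^{l-1}$ has $j$-th coordinate $\sum_{l\ge1}\varepsilon_lb_j^{-l}$. We put $b=\max b_j$ and $t=0$.
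- **(D)** A digital $(t,m,s)$-net in a prime base $b$, with any digital shift. The points are indexed by $z\in\mathbb F_b^m$, and each base $b$ digit of each coordinate is an affine function of $z$. The map from $z$ to the first $l_j$ digits of the coordinates $j=1,\dots,s$ is onto whenever $\sum l_j\le m-t$. We put $b_j=b$.

An *elementary box* is a product of intervals $[a_jb_j^{-l_j},(a_j+1)b_j^{-l_j})$ contained in $[0,1)$.

Digit samples have dispersion of order $n^{-1/s}$. They also have low discrepancy [3, Chapters 3 and 4]: for every axis-parallel box $Q\subset I^s$,

$$\big|\#\{i:x_i\in Q\}-n\lambda(Q)\big|\le C(s,b,t)(\log n)^s. \tag{1}$$

**Known error bounds:**

Counting the elementary boxes that meet $\Gamma$ shows that a digit sample estimates $\lambda(\Omega)$ within $O(n^{-1/s})$. Larcher [4] proved this order for the Halton sequence on all convex sets. To our knowledge, no better exponent has been published for general digit samples in high dimension, even for balls.

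Morokoff and Caflisch [5] discuss faster convergence for indicator functions on heuristic and numerical grounds. He and Wang [6] prove faster convergence in mean square after random scrambling. For learning $C^\alpha$ boundaries from random samples, the minimax exponent is $\alpha/(s+\alpha-1)$ [7, 8].

Over all convex sets, no sample has discrepancy of order below $n^{-2/(s+1)}$ (Schmidt [9]), and no lattice has discrepancy of order below $n^{-1/s}$ (Pillichshammer and Sonnleitner [10]). On a smooth convex body of positive curvature, the grid achieves $O(n^{-2/(s+1)})$ (Hlawka [11]).

**Two lower bounds:**

Both arguments below are classical. The first is of the type used in [7, 9]. We include them to check that they apply to curved sets.

**Proposition:**

*(a) Let $R$ be large enough in terms of $s$ and $\alpha$. For every sample of $n$ points, there are interior $(s-1)$-curved sets $\Omega\subset\tilde\Omega$ in $\mathcal C(\alpha,R)$ which give the same labels and satisfy $\lambda(\tilde\Omega\setminus\Omega)\ge c(s,\alpha)\,n^{-\alpha/(s+\alpha-1)}$.*

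*(b) Fix a lattice $\Lambda$, and let $R$ be large enough in terms of $\Lambda$. Let the sample be the intersection of $I^s$ with a translate of $h\Lambda$, with $h$ small. Then there are two such sets which are ellipsoids and satisfy $\lambda(\tilde\Omega\setminus\Omega)\ge c(\Lambda)\,n^{-2/s}$. For the regular grid they are balls.*

**Proof:**

1. Let $o$ be the centre of the cube and let $h=c_1n^{-1/(s+\alpha-1)}$. For some $u\in[1/16,1/9]$, the shell $\{u<|x-o|^2\le u+h^\alpha\}$ contains at most $Cnh^\alpha$ sample points. Take $N\ge ch^{1-s}$ disjoint balls $B(z_i,h)$ centred on its inner sphere. If $c_1$ is small, at least half of them contain no sample point of the shell. Keep only these.

   Let $0\le\beta\le1$ be smooth, supported in the open unit ball, and equal to $1$ on the ball of radius $1/2$. Put
   $$g=|x-o|^2-u,\qquad \tilde g=g-h^\alpha\sum_i\beta\big((x-z_i)/h\big).$$
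   The perturbation is bounded in $C^\alpha$ and is $O(h)$ in $C^2$, so both sets have the required regularity. Their labels agree, and their volumes differ by at least $ch^\alpha$.

2. Let $q$ be the quadratic form for which some basis of $\Lambda$ is orthonormal. Let $o$ now be a sample point nearest to the centre. Then $q(x-o)\in h^2\mathbb Z$ on the sample. Fix a small $u>0$ and put $N=\lfloor u/h^2\rfloor$. The ellipsoids $q(x-o)\le Nh^2$ and $q(x-o)\le(N+\frac12)h^2$ contain the same sample points. Their volumes differ by at least $ch^2$, and $n$ is of order $h^{-s}$. ∎

In each case, no algorithm can learn both sets, or estimate both volumes, with an error below half the stated bound.

**Remark about the two criteria:**

Dilates of admissible lattices have dispersion of order $n^{-1/s}$ and also satisfy (1) [12]. By part (b), these two properties together cannot give an exponent above $2/s$. A better bound must use another property of the sample.

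## 3. Digit samples are nearly optimal for curved boundaries in high dimension

**Theorem:**

*For every integer $\alpha\ge3$ and every $\eta\in(0,1)$, there is $A=A(\alpha,\eta)$ with the following property. Let $x_1,\dots,x_n$ be a digit sample, and let $\Omega\in\mathcal C(\alpha,R)$ be $\kappa$-curved, where $A\log b\le\kappa\le s-1$.*

*(i) For every $W\in C^\alpha(I^s)$,*
$$\Big|\frac1n\sum_{i=1}^nW(x_i)\mathbf 1_\Omega(x_i)-\int_\Omega W\Big|\le C\,\|W\|_{C^\alpha}\,n^{-(1-\eta)\alpha/s}.$$

*(ii) If $\Omega$ is interior, every interior set $\tilde\Omega\in\mathcal C(\alpha,R)$ giving the same labels to the sample satisfies*
$$\lambda(\Omega\triangle\tilde\Omega)\le C\,n^{-(1-\eta)\alpha/s}.$$

*The constant $C$ depends only on $s,\alpha,\eta,R,b,t$.*

The property we use is that a digit sample is almost invariant under certain additions of digit strings, and that this addition is very different from the addition of real numbers. Lemma 1 exploits the invariance, and Lemma 2 measures the difference.

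**Groups of digits:**

Fix depths $L_1,\dots,L_s$. We identify a digit string $\varepsilon=(\varepsilon_1,\dots,\varepsilon_{L_j})$ with an element of a group $G_j$:

- in case (D), with the vector $\varepsilon\in G_j=\mathbb F_b^{L_j}$;
- in case (H), with $\sum\varepsilon_lb_j^{l-1}\in G_j=\mathbb Z/b_j^{L_j}\mathbb Z$.

Its real value is $y(\varepsilon)=\sum\varepsilon_lb_j^{-l}$. We write $G_S=\prod_{j\in S}G_j$, and $G$ for the full product.

For a function $f$ on a finite abelian group and $k\ge2$, the Gowers norm [13] is defined by

$$\|f\|_{U^k}^{2^k}=\mathbb E_{x,h_1,\dots,h_k}\prod_{\omega\in\{0,1\}^k}\mathsf C^{|\omega|}f(x+\omega\cdot h),$$

where $\mathsf C$ is complex conjugation. It is at most $\sup|f|$, and it is multiplicative on tensor products.

The first lemma adapts the generalised von Neumann inequality [13, 14]. In case (H) it is a form of the $q$-analogue of van der Corput's method, as in Graham and Ringrose [15].

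**Lemma 1:**

*Let $Q$ be an elementary box. Let $J,B_1,\dots,B_k$ be sets of coordinates, each $B_i$ disjoint from $J$, such that*
$$\epsilon:=\max_i\frac{|G_{J\cup B_i}|}{n\lambda(Q)}\le\frac{b^{-t}}2.$$
*Choose a sample point of $Q$ uniformly, rescale $Q$ to $[0,1)^s$, and let $Y\in G$ consist of the first $L_j$ digits of each coordinate $j$. For all functions $f,F_1,\dots,F_k$ of modulus at most $1$,*
$$\Big|\mathbb E\,f(Y_J)\prod_{i=1}^kF_i(Y_{B_i})\Big|\le\|f\|_{U^k}+4k\epsilon.$$
*The same bound holds when $Y$ is uniform on $G$.*

**Proof:**

1. Let $S=J\cup B_i$. We claim that every $h\in G_S$ has an extension $\tilde h\in G$ such that
$$|\mathbb EF(Y+\tilde h)-\mathbb EF(Y)|\le4\epsilon\quad\text{whenever }|F|\le1. \tag{2}$$

   In case (D), $Y$ is uniform on a coset of a subspace of $G$. Since $n\lambda(Q)\ge b^t|G_S|$, this subspace projects onto $G_S$. We take $\tilde h$ in it, and the difference is zero. The case of uniform $Y$ is the same.

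   In case (H), let $b_j^{-l_j}$ be the sides of $Q$ and put $p=1/\lambda(Q)$. The indices of the points in $Q$ are $i_0+pz$, where $z$ runs over an interval of at least $n\lambda(Q)/2$ integers. We have $Y_j=a_j+(p/b_j^{l_j})z$ for constants $a_j$, and each multiplier is invertible in $G_j$. By the Chinese remainder theorem, some shift $z\mapsto z+z_0$ with $0\le z_0<|G_S|$ adds $h$ to $Y_S$. This shift changes a sum over the interval by at most $2z_0$, which proves (2).

2. Let $h_1,\dots,h_k$ be independent and uniform on $G_J$. Extend $h_i$ by zero on $B_i$, and then to $\tilde h_i\in G$ as in step 1. Replacing $Y$ by $Y+\sum\tilde h_i$ changes the expectation by at most $4k\epsilon$.

   Now fix $Y$. The factor $F_i$ does not depend on $h_i$. Apply the Cauchy–Schwarz inequality $k$ times, the $i$-th application doubling $h_i$ and removing $F_i$. The $2^k$-th power of the modulus of the average over $h_1,\dots,h_k$ is then at most
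$$\mathbb E_{h^0,h^1}\prod_\omega\mathsf C^{|\omega|}f\big(Y_J+h_1^{\omega_1}+\dots+h_k^{\omega_k}\big)=\|f\|_{U^k}^{2^k}.\qquad∎$$

**Real exponentials have small Gowers norms on average:**

For real $\xi$, let $u_j(\xi)$ be the $U^k$ norm on $G_j$ of $\varepsilon\mapsto e(\xi y(\varepsilon))$. Gowers norms of related digital functions are estimated in [16, 17]. We need an average over $\xi$, with control of the dependence on the base.

**Lemma 2:**

*For each $k\ge2$ there are $\gamma>0$ and $C_k$, depending only on $k$, such that*
$$\frac1M\int_{-M}^Mu_j(\xi)\,d\xi\le C_k\,M^{-\gamma/\log b_j}\qquad(1\le M\le b_j^{L_j}).$$
*In case (H) we assume $b_j>k$.*

**Proof:**

We write $b,L$ for $b_j,L_j$.

1. Take $x,h_1,\dots,h_k$ independent and uniform in $G_j$, and put
$$\Delta=\sum_\omega(-1)^{|\omega|}y(x+\omega\cdot h).$$
Then $u_j(\xi)^{2^k}=\mathbb E\,e(\xi\Delta)\ge0$. The non-negative function $\big(\frac{\sin(\pi\xi/2M)}{\pi\xi/2M}\big)^2$ is at least $4/\pi^2$ on $[-M,M]$, and its Fourier transform at $\Delta$ is $2M(1-2M|\Delta|)_+$. Hence
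$$\frac1M\int_{-M}^Mu_j(\xi)^{2^k}d\xi\le5\,\mathbb P(|\Delta|\le1/M). \tag{3}$$

2. Let $x_l$ and $h_{i,l}$ denote the digits at level $l$. Put $\theta=1$ in case (H) and $\theta=0$ in case (D). Define $c_{\omega,0}=0$ and
$$c_{\omega,l}=\Big\lfloor\frac{x_l+\sum_i\omega_ih_{i,l}+\theta c_{\omega,l-1}}b\Big\rfloor,\qquad S_l=\sum_\omega(-1)^{|\omega|}c_{\omega,l}.$$
By induction, $0\le c_{\omega,l}\le k$. The $l$-th digit of $x+\omega\cdot h$ is the numerator above minus $bc_{\omega,l}$. Since $k\ge2$, the alternating sum of an affine function of $\omega$ vanishes. The first $l$ levels therefore contribute to $\Delta$ the amount
$$T_l=\sum_{i\le l}b^{-i}(\theta S_{i-1}-bS_i),$$
and $|\Delta-T_l|\le2^{k-1}b^{-l}$. Thus $|\Delta|\le1/M$ implies
$$|T_l|\le2^kb^{-l}\quad\text{for every } l\le\log_bM. \tag{4}$$

3. Call level $l$ *quiet* if $x_l+\sum_ih_{i,l}\le\max(0,b-1-k)$. All the $c_{\omega,l}$ then vanish, whatever the earlier digits. Call it *active* if
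$$\sum_\omega(-1)^{|\omega|}\Big\lfloor\frac{x_l+\sum_i\omega_ih_{i,l}}b\Big\rfloor\ne0.$$
We check that both events have probability bounded below in terms of $k$ alone.

   The probability of a quiet level is positive for each $b$, and tends to $1/(k+1)!$ as $b\to\infty$.

   An active level is possible for each $b$. Indeed, take all $h_{i,l}=1$, and note that the $k$-th difference of the non-constant periodic sequence $x\bmod b$ is not identically zero. Moreover, the level is active whenever $x_l/b<k^{-2}$ and $k^{-1}<h_{i,l}/b<k^{-1}+k^{-2}$ for all $i$, since only $\omega=(1,\dots,1)$ then contributes. This event has a positive limiting probability as $b\to\infty$.

4. Put $w=k+3$ and condition on the first $l$ levels, where $l+w\le L$. Consider two events:

   - the next $w$ levels are all quiet;
   - level $l+2$ is active and the other $w-1$ levels are quiet.

   Each has probability at least some $p_k>0$. On the first, $T_{l+w}$ takes a single value. On the second, it differs from this value by
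$$|S_{l+2}|\,(b^{-l-1}-\theta b^{-l-3})\ge\tfrac34b^{-l-1}>2\cdot2^kb^{-l-w}.$$
So the inequality $|T_{l+w}|\le2^kb^{-l-w}$ fails throughout at least one of the two events. By iteration, (4) has probability at most $(1-p_k)^{\lfloor(\log_bM)/w\rfloor}$. We conclude by (3) and Jensen's inequality. ∎

**Choice of the parameters:**

Put $K=\lceil6\alpha^2/\eta\rceil$ and $k=K^{\alpha-1}$, and take $\gamma$ from Lemma 2. Put

$$\rho'=\Big\lceil\frac{4\alpha\log b}{\eta\gamma}\Big\rceil,\qquad\rho=\rho'+4\alpha^2+k.$$

Choose $A(\alpha,\eta)$ so that $A\log b\ge16\alpha\rho/\eta$ for every $b\ge2$. The hypothesis of the theorem then gives

$$\kappa\ge\rho,\qquad\eta s\ge16\alpha\rho. \tag{5}$$

From now on, constants depend only on $s,\alpha,\eta,R,b,t$. We may assume that $n$ is large. Set

$$r=n^{-(1-\eta)/s},\qquad M=r^{-\eta/2}.$$

The bound to be proved is $Cr^\alpha$, and we have $nr^s=n^\eta\ge r^{-\eta s}$.

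Partition $[0,1)^s$ into equal elementary boxes with sides in $(r/b_j,r]$, called *cells*. By (1), every cell contains sample points. For a box $Q$, let $\mu_Q$ be the uniform probability on its sample points, and let $\lambda_Q$ be normalised Lebesgue measure on $Q$.

By linearity, we may assume that $1\le W\le3$ and that the derivatives of $W$ of orders $1$ to $\alpha$ are bounded by $1$.

**Local description of the boundary:**

By the implicit function theorem, each point of $\Gamma$ is the centre of a ball $U$ of fixed radius in which $\{g\le0\}=\{\Phi\le0\}$, where

$$\Phi(x)=\pm\big(x_i-\varphi(x')\big).$$

Here $x'$ denotes the coordinates other than $x_i$, and $\varphi$ has bounded derivatives up to order $\alpha$.

By (5), the Hessian of $\varphi$ at the centre has $\rho$ singular values bounded below. It therefore has a $\rho\times\rho$ minor of modulus at least $c$. Let $J$ be the set of rows of this minor.

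The third derivatives are bounded, so we can shrink $U$ by a fixed factor to obtain the following. As a function of the variables indexing the columns of the minor, the others being fixed, $\nabla_J\Phi=(\partial_j\Phi)_{j\in J}$ is injective, with Jacobian bounded below in modulus. Hence, for every measurable $H\ge0$,

$$\int_UH(\nabla_J\Phi(v))\,dv\le C\int_{[-C,C]^J}H. \tag{6}$$

This is the only use of curvature. We fix a bounded number of these balls, called *charts*, such that the concentric balls of half the radius cover $\Gamma$.

**Exponential sums:**

For a cell $Q$ contained in a chart $U$, let $P_Q$ and $W_Q$ be the Taylor polynomials of degree $\alpha-1$ of $\Phi$ and $W$ at a corner of $Q$. They approximate $\Phi$ and $W$ within $Cr^\alpha$ on $Q$. Put

$$E_Q(\tau)=\Big|\int W_Q\,e(\tau P_Q)\,d(\mu_Q-\lambda_Q)\Big|.$$

**Lemma 3:**

*For every $|\tau|\le r^{-\alpha}$, we have $\sum_{Q\subset U}\lambda(Q)E_Q(\tau)\le Cr^{2\alpha}$.*

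**Proof:**

1. *Low frequencies.* Suppose $|\tau|r\le M$, and rescale $Q$ to the unit cube. The integrand has Hardy–Krause variation at most $CM^s\le Cn^{\eta/2}$. By (1), the rescaled points have star discrepancy at most $Cn^{-\eta}(\log n)^s$. The Koksma–Hlawka inequality [3] bounds the error by the product of these two quantities. With (5), this gives
$$E_Q(\tau)\le Cn^{-\eta/3}\le Cr^{\eta s/3}\le Cr^{2\alpha}. \tag{7}$$

2. *Making the phase linear in the coordinates of $J$.* Suppose now $|\tau|r>M$. Put $\ell=M/|\tau|$, so that $r^\alpha\le\ell<r$. Cut $Q$, in the directions $j\in J$ only, into elementary boxes $Q'$ with sides $\ell_j\in(\ell/b_j,\ell]$. Let $y\in[0,1)^s$ be the rescaled variable of $Q'$.

   Fix any $v\in Q$ and put $\xi_j=\tau\ell_j\partial_j\Phi(v)$. On $Q'$ we have
$$\tau P_Q=\sum_{j\in J}\xi_jy_j+P_0(y)+P_1(y),$$
where $P_0$ collects the monomials of $\tau P_Q$ that contain no variable of $J$.

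   The coefficients of $P_1$ are $O(Mr)=O(r^{1/2})$. For the linear terms, this holds because $\partial_jP_Q=\partial_j\Phi(v)+O(r)$ on $Q$. Every other term carries a factor $\tau\ell_j$ and at least one further side length.

   Expand $e(P_1)$ to order $4\alpha-1$. Up to an error $O(r^{2\alpha})$, the function $W_Qe(\tau P_Q)$ becomes a linear combination, with bounded coefficients, of the functions
$$F(y)=y^a\,e\Big(\sum_{j\in J}\xi_jy_j\Big)\,e(P_0(y)),\qquad|a|\le4\alpha^2.$$

3. *Removing the other coordinates.* Divide the coordinates outside $J$ into $K$ groups of size at most $\lceil s/K\rceil$. Each $(\alpha-1)$-tuple of groups defines a union $B_i$, which gives $k$ sets. A monomial of $P_0$ involves at most $\alpha-1$ variables, so its variables lie in one $B_i$. Therefore
$$F(y)=\prod_{j\in J}y_j^{a_j}e(\xi_jy_j)\ \prod_{i=1}^kF_i(y_{B_i}),\qquad|F_i|\le1.$$

   Choose $L_j$ with $b_j^{-L_j}\in(r^{3\alpha}/b_j,r^{3\alpha}]$. The Lipschitz constant of $F$ is $O(r^{-\alpha})$, so truncating each $y_j$ to $L_j$ digits changes $F$ by $O(r^{2\alpha})$.

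   We apply Lemma 1 to $Q'$. We have $n\lambda(Q')\ge cr^{-\eta s+\alpha\rho}$ and $|J\cup B_i|\le\rho+\alpha+\alpha s/K$. By the choice of $K$ and by (5),
$$\epsilon\le Cr^{\eta s/2-4\alpha\rho-3\alpha^2}\le Cr^{2\alpha}.$$

   At most $4\alpha^2$ coordinates have $a_j\ne0$. In case (H), at most $k$ coordinates have $b_j\le k$. Discarding these leaves at least $\rho'$ coordinates of $J$. By multiplicativity of the Gowers norm,
$$\Big|\int F\,d\mu_{Q'}\Big|+\Big|\int F\,d\lambda_{Q'}\Big|\le Cr^{2\alpha}+2\sum_{J'}\prod_{j\in J'}u_j(\xi_j).$$
Here $J'$ runs over the sets of $\rho'$ coordinates of $J$ to which Lemma 2 applies.

4. *Averaging over the gradient.* The last bound does not depend on $Q'$. The measures $\mu_Q$ and $\lambda_Q$ are convex combinations of the $\mu_{Q'}$ and the $\lambda_{Q'}$ respectively. So, for every $v\in Q$,
$$E_Q(\tau)\le Cr^{2\alpha}+C\sum_{J'}\prod_{j\in J'}u_j\big(\tau\ell_j\partial_j\Phi(v)\big).$$
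Integrate over $v\in Q$, sum over $Q$, and use (6). Since $M/b<|\tau|\ell_j\le M$ and $CM\le b_j^{L_j}$, Lemma 2 gives
$$\sum_{Q\subset U}\lambda(Q)E_Q(\tau)\le Cr^{2\alpha}+CM^{-\gamma\rho'/\log b}\le Cr^{2\alpha}.\qquad∎$$

**Distribution of the sample in thin layers:**

**Lemma 4:**

*In each chart there is a family of cells, called bad, of total volume at most $Cr^\alpha$, such that every other cell $Q\subset U$ satisfies*
$$\sup_{u\in\mathbb R}\Big|\int_{\{\Phi\le u\}}W\,d(\mu_Q-\lambda_Q)\Big|\le Cr^{\alpha-1}. \tag{8}$$

**Proof:**

We use Esseen's inequality [18, XVI.3]. Let two probabilities on $\mathbb R$ have Fourier transforms $\chi_1,\chi_2$, the second having a density bounded by $D$. Then their distribution functions differ by at most

$$C\int_{-T}^T\frac{|\chi_1(\tau)-\chi_2(\tau)|}{|\tau|}\,d\tau+\frac{CD}T.$$

We apply this with $T=r^{-\alpha}$ to the normalised images of $W_Q\mu_Q$ and $W_Q\lambda_Q$ under $P_Q$.

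On $Q$ we have $1/2\le W_Q\le4$, and by (7) the two total masses differ by $O(r^{2\alpha})$. Thus $|\chi_1-\chi_2|\le CE_Q(\tau)+Cr^{2\alpha}$. Since $P_Q$ is bounded, we also have $|\chi_1-\chi_2|\le C|\tau|$. Since $\partial_iP_Q=\pm1$, we can take $D=C/r$. We obtain

$$\sup_u\Big|\int_{\{P_Q\le u\}}W_Q\,d(\mu_Q-\lambda_Q)\Big|\le Cr^{\alpha-1}+Ce_Q,\qquad e_Q=\int_{r^\alpha\le|\tau|\le r^{-\alpha}}\frac{E_Q(\tau)}{|\tau|}\,d\tau.$$

Call $Q$ bad if $e_Q>r^{\alpha-1}$. By Lemma 3 and Markov's inequality, the bad cells have total volume at most $Cr^{\alpha+1}\log(1/r)\le Cr^\alpha$.

It remains to return to $W$ and $\Phi$. Replacing $W_Q$ by $W$ costs $O(r^\alpha)$. The set $\{\Phi\le u\}$ lies between the two sets $\{P_Q\le u\pm Cr^\alpha\}$, whose $\lambda_Q$-measures differ by $O(r^{\alpha-1})$. This gives (8). ∎

**Proof of part (i) of the theorem:**

Split the sum and the integral according to the cells. By (1), replacing the proportion of sample points in each cell by the volume of that cell costs in total $Cn^{-\eta}(\log n)^s\le Cr^\alpha$. It remains to bound

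$$\sum_Q\lambda(Q)\Big|\int_\Omega W\,d(\mu_Q-\lambda_Q)\Big|.$$

A cell that misses $\Gamma$ lies wholly inside or wholly outside $\Omega$. Estimate (7) with $\tau=0$ needs no chart, and together with Taylor's formula it shows that such a cell contributes at most $Cr^\alpha\lambda(Q)$.

Each cell that meets $\Gamma$ lies in a chart, and these cells have total volume $O(r)$. By Lemma 4, the good ones contribute $O(r\cdot r^{\alpha-1})$ and the bad ones $O(r^\alpha)$. ∎

**Proof of part (ii) of the theorem:**

We take $W=1$. Let $\tilde g$ and $\tilde\Gamma$ be the defining function and the boundary of $\tilde\Omega$.

1. *Every $x\in\Omega\triangle\tilde\Omega$ is within $C_1r$ of $\Gamma$.* This is the dispersion argument of [1]. Within distance $Cr$ of $x$, there is a cell lying wholly on the same side of $\tilde\Gamma$ as $x$. Indeed, if $x$ is farther than $\sqrt s\,r$ from $\tilde\Gamma$, take a cell whose closure contains $x$. Otherwise, first move $x$ by $3\sqrt s\,r$ along the normal to $\tilde\Gamma$, into its own side. It stays in the cube because $\tilde\Omega$ is interior.

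   A sample point of this cell has the label that $\tilde\Omega$ gives to $x$. Its true label therefore differs from that of $x$, and the segment joining them meets $\Gamma$.

2. *The function $\tilde g$ is small on most of $\Gamma$.* Call $z\in\Gamma$ *regular* if no bad cell of any chart lies within $C_2r$ of it. Let $z$ be regular, and use a chart whose half ball contains $z$. Let $\psi(x')$ be the value of $\tilde g$ at the point of $\Gamma$ above $x'$. It has bounded derivatives up to order $\alpha$.

   Let $V$ be the ball of centre $z'$ and radius $C_3r$. The constant $C_3$ is fixed below in terms of $s$ and $\alpha$, and $C_2$ is then taken large enough that all the cells used here are good.

   For $w'\in V$, the set
$$\{x:|x'-w'|<r,\ 0<\Phi(x)\le C_4r^\alpha\}$$
has volume $cC_4r^{\alpha+s-1}$. For large $n$, it meets a number of cells bounded independently of $C_4$. One of these cells therefore satisfies $\lambda_Q(0<\Phi\le C_4r^\alpha)\ge cC_4r^{\alpha-1}$. If $C_4$ is large, (8) gives a sample point of this cell with $0<\Phi\le C_4r^\alpha$. In the same way we find one with $-C_4r^\alpha<\Phi\le0$.

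   Since the labels agree, $\tilde g$ is positive at the first point and non-positive at the second. So $\psi\ge-Cr^\alpha$ at the projection of the first, and $\psi\le Cr^\alpha$ at the projection of the second. By continuity, $|\psi|\le Cr^\alpha$ at some point within $2\sqrt s\,r$ of $w'$.

   Let $p$ be the Taylor polynomial of $\psi$ of degree $\alpha-1$ at $z'$. By equivalence of norms on polynomials,
$$|\nabla p|\le\frac{C'}{C_3r}\sup_V|p|$$
on the ball with twice the radius of $V$, where $C'\ge1$ depends only on $s$ and $\alpha$. Taking $C_3=4\sqrt s\,C'$, we get $\sup_V|p|\le Cr^\alpha+\frac12\sup_V|p|$. Hence $|\tilde g(z)|\le Cr^\alpha$, and the component of $\nabla\tilde g(z)$ tangent to $\Gamma$ is $O(r^{\alpha-1})$.

3. *Estimation of the error.* Let $x\in\Omega\triangle\tilde\Omega$, and suppose that its nearest point $z\in\Gamma$ is regular. Consider the normal segment centred at $z$, of half-length $2C_1r$. It contains $x$.

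   By step 1, the two sets agree at both ends of the segment. So $\tilde g$ vanishes at some point $z^*$ of it, where $|\nabla\tilde g|\ge1/R$. By step 2, the component of $\nabla\tilde g$ orthogonal to the segment is $O(r)$ along it. Thus $\tilde g$ increases outwards along the whole segment, with slope at least $1/(2R)$. The two sets then differ on the segment only between $z$ and $z^*$, and
$$|x-z|\le|z^*-z|\le2R\,|\tilde g(z)|\le Cr^\alpha.$$

   Every point of $\Omega\triangle\tilde\Omega$ is therefore within $Cr^\alpha$ of $\Gamma$, or within $(C_1+C_2)r$ of a bad cell. Both regions have volume $O(r^\alpha)$. ∎

## 4. The usual sequences and generic boundaries

**Corollary:**

*For every integer $\alpha\ge3$ and every $\eta\in(0,1)$, there is $s_0$ such that the following holds for $s\ge s_0$.*

*(a) Both conclusions of the theorem hold with $\kappa=\lceil s/2\rceil$, for every $n$, for the first $n$ points of each of these sequences: Halton in the first $s$ primes, Sobol', Niederreiter in base $2$, and Faure in the least prime base $b\ge s$.*

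*(b) Consider the functions $g\in C^\alpha([-1,2]^s)$ whose gradient does not vanish on $\{g=0\}\cap I^s$. Those which define a $\lceil s/2\rceil$-curved set of $\mathcal C(\alpha,R)$, for some $R$, form an open and dense subset.*

**Proof:**

1. For all these sequences $\log b=O(\log s)$, so $A\log b\le s/2$ when $s$ is large. This settles the Halton case.

   The other three are digital $(t,s)$-sequences [3]. Their first $n$ points split into digitally shifted nets, with at most $b-1$ of each size $b^m\le n$. Blocks with $m<t$ have bounded size. With $\sigma=(1-\eta)\alpha/s<1$, the errors in (i) add up to at most $Cn^{-1}\sum_mb^{m(1-\sigma)}\le Cn^{-\sigma}$. For (ii), it suffices to use the largest net.

2. Openness follows from compactness and the continuity of the curvatures.

   For density, put $d=\lceil\sqrt{2s}\,\rceil$. The symmetric matrices $S$ of corank at least $d$ form a finite union of manifolds of codimension at least $d(d+1)/2>s$. On the product of this set with the cube, the $C^1$ map $(S,x)\mapsto S-\nabla^2g(x)$ therefore has an image of measure zero.

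   So there are arbitrarily small quadratic forms $q$ such that $\nabla^2(g+q)$ has rank greater than $s-d$ throughout $I^s$. Restriction to a tangent hyperplane lowers the rank by at most $2$. The new boundary thus has at least $s-d-1\ge\lceil s/2\rceil$ non-zero principal curvatures at each point, and compactness supplies $R$. ∎

**Number of calls to the oracle:**

For $s\ge s_0$ and $R$ large, consider the interior $\lceil s/2\rceil$-curved sets of $\mathcal C(\alpha,R)$. The table gives, up to constants, the sample sizes for a worst-case error $\varepsilon$.

| Sample | Number of points |
|---|---|
| Minimal dispersion, with the bound of [1] | $\varepsilon^{-s}$ suffice |
| Regular grid | at least $\varepsilon^{-s/2}$ are needed |
| Halton, Sobol', Faure, Niederreiter | $\varepsilon^{-s/((1-\eta)\alpha)}$ suffice |
| Any sample chosen in advance | at least $\varepsilon^{-(s+\alpha-1)/\alpha}$ are needed |

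## 5. Conclusion and discussion

For curved $C^\alpha$ boundaries, the classical deterministic sequences attain the best possible exponent up to a factor that tends to $1$ with the dimension. They do so although the indicator function generally has infinite variation, and although the sequence is built without knowledge of $\alpha$.

Neither criterion compared in [1] explains this. Admissible lattices have the same order of dispersion and satisfy the same discrepancy bound (1), yet their exponent cannot exceed $2/s$. What separates the two families in our proof is their arithmetic. A lattice is invariant under real translations, so a quadratic form can take only widely spaced values on it. A digit sample is almost invariant under additions of digits, and Lemmas 1 and 2 turn this into a fine distribution across a curved surface.

The result has limits. The constants $A$ and $s_0$ given by the proof are very large, so the theorem says nothing about the three-dimensional experiments of [1]. Part (ii) concerns any consistent interior set of $\mathcal C(\alpha,R)$, and we do not claim that a support vector machine returns such a set. Flat boundaries are not covered, since the proof averages over the direction of the normal. We do not know whether part (ii) remains true without the curvature assumption.
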